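\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The exact expressivity gap between linear Gaussian Hidden Markov Chains and Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear Gaussian Hidden Markov Chains (HMC) are less expressive than stationary linear recurrent generative models of the same latent dimension. Known criteria tell whether a scalar covariance series can be realized by an HMC, but not how much is lost when it cannot. In this paper we compute the worst-case loss, measured in Kullback--Leibler divergence rate, for every dimension $n$ of the recurrent model, $m$ of the HMC and $p$ of the observations. The loss is zero if $m\geq n+\min(n,p)$. Below this threshold it is infinite, unless $p\leq n$ and exactly one state is missing. In that case it equals $\frac12\log 2$ if $p=1$ or $n$ is odd, and $\frac12\log 3$ otherwise. In particular, for scalar observations an HMC of the same dimension can always predict with at most twice the optimal mean square error, and the factor two is sharp in every dimension.
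\end{abstract}

\section{Introduction}

Let $(x_t)$ be a stationary time series with values in $\bR^p$. A Hidden Markov Chain (HMC) describes it through a latent state which evolves at random and ignores the observations. A Recurrent Neural Network (RNN), used as a generative model, updates its state deterministically from the observations. We ask how well the first mechanism can imitate the second, when both are linear and Gaussian and their dimensions are prescribed. We begin with what is known.

\subsection{Realization problem}

\subsubsection{Exact realization}
Desbouvries, Petetin and Sala\"un \cite{DPS}, extending the unidimensional study \cite{SPD}, embed both models in a generative unified model (GUM). For $p=1$ and a covariance series of degree $n$, they prove that an HMC of dimension $n$ exists if and only if a constrained linear matrix inequality has a solution \cite[Proposition 2]{DPS}. They give a Riccati condition for the models with deterministic transitions \cite[Proposition 3]{DPS}, and make both conditions explicit for $n=1$. On the other hand, an HMC always exists if the state may be enlarged. This goes back to the Markovian representations of Akaike \cite{Akaike}; see Lindquist and Pavon \cite{LPavon} for the relations between models with and without observation noise.

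\subsubsection{Approximate realization}
Approximation of Gaussian systems in divergence rate is formulated in \cite{SvS}, and \cite{JvS} gives an algebraic method for reducing a given system. Closer to our question, Escudier et al.\ \cite{Escudier} compute, for given parameter values, the error made on the hidden variable when a scalar pairwise Markov model is processed as an HMC. We are not aware of an earlier determination of the worst-case loss of the best HMC, even in dimension one.

\subsection{Goal of this paper}

The criterion of \cite{DPS} concerns zero loss, with $p=1$ and equal latent dimensions. We remove both restrictions on the dimensions and find the exact value of the worst-case loss (Theorem \ref{th:main}). It takes only four values: $0$, $\frac12\log2$, $\frac12\log3$ and $+\infty$. The upper bounds come from explicit HMC, and the lower bounds hold against all HMC of the prescribed dimension.

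Section \ref{sec:models} defines the models and the loss. Section \ref{sec:review} collects the facts on spectral factors that we use. The theorem is stated and derived in Section \ref{sec:main}, and the longer proofs are given in the Appendix.

\section{Linear and Gaussian models with vector observations}
\label{sec:models}

\subsection{The three models}

Following \cite{DPS}, a GUM of dimension $n$ is a stationary system
\begin{equation}
h_{t+1}=ah_t+cx_t+u_t,\qquad x_t=bh_t+v_t,
\label{eq:gum}
\end{equation}
where $h_t\in\bR^n$, and $(u_t)$, $(v_t)$ are independent Gaussian white noises with covariances $\alpha\geq0$, $\beta\geq0$. The matrix $a+cb$ is stable, i.e.\ its eigenvalues lie in the open unit disc $\bD$. The model is an HMC if $c=0$. It is a deterministic GUM (D-GUM) if $\alpha=0$; this is a linear RNN in its stationary regime.

The law of $(x_t)$ is described by its spectral density $\Phi(z)=\sum_j\mathbb{E}[x_jx_0^\top]z^j$ on the unit circle $\bT$. We consider densities which are positive definite on $\bT$. For fixed $p$, let $\cG_n$ be the set of those produced by a GUM of dimension $n$, and $\cH_m$ the set of those produced by an HMC of dimension $m$. These sets increase with $n$ and $m$.

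\subsection{The expressivity gap}

Write $\int$ for the mean over $\bT$. The Kullback--Leibler divergence rate between two stationary Gaussian processes is (see e.g.\ \cite{SvS})
\begin{equation}
D(\Phi\|\Psi)=\frac12\int\left[\tr(\Psi^{-1}\Phi)-\log\det(\Psi^{-1}\Phi)-p\right].
\label{eq:D}
\end{equation}
It is the log-likelihood lost per observation when the model $\Psi$ is used on data from $\Phi$. For $n,p\geq1$ and $m\geq0$ we define the \emph{expressivity gap}
\begin{equation}
\Gamma(n,m,p)=\sup_{\Phi\in\cG_n}\ \inf_{\Psi\in\cH_m}D(\Phi\|\Psi).
\end{equation}

\begin{remark}
\label{rem:basic}
An invertible linear transformation of $x_t$ preserves $D$, $\cG_n$ and $\cH_m$. The infimum does not change if we require $\beta>0$, because $D(\Phi\|\Psi+\varepsilon I)\to D(\Phi\|\Psi)$ as $\varepsilon\downarrow0$. Finally, $\Gamma$ is nondecreasing in $p$. Indeed, one can append an independent white component to a GUM, a marginal of an HMC is an HMC, and marginalization does not increase divergence.
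\end{remark}

\section{A short review of spectral factors}
\label{sec:review}

A square rational function is called \emph{minimum phase} if it is analytic and invertible on the closed unit disc. The facts in Sections \ref{sec:innov} and \ref{sec:kalman} are classical \cite{AM,Kailath,LPicci}.

\subsection{Innovation form}
\label{sec:innov}

Every $\Phi\in\cG_n$ can be written as
\begin{equation}
\Phi=W\Sigma W^*,\qquad W(z)=I+zH(I-zF)^{-1}K,
\label{eq:innov}
\end{equation}
where $\Sigma>0$ and both $F$ and $A=F-KH$ are stable. We call \eqref{eq:innov} an \emph{innovation form}. One can take $(H,F)$, and hence $(H,A)$, observable and of dimension at most $n$. The corresponding system is
\begin{equation}
h_{t+1}=Fh_t+Ke_t=Ah_t+Kx_t,\qquad x_t=Hh_t+e_t,
\label{eq:rnn}
\end{equation}
with $(e_t)$ white of covariance $\Sigma$. This is a D-GUM, so $\cG_n$ is also the class of stationary linear RNN of dimension $n$. Starting \eqref{eq:rnn} from the zero state, as for the RNN of \cite{DPS}, changes the output only by the transient $HF^th_0$.

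Conversely, if $W$ is real, minimum phase and of McMillan degree at most $n$, then $WW^*\in\cG_n$. The McMillan degree is invariant under inversion. A fraction $C^{-1}Q$ of polynomial matrices which is finite at infinity has degree at most $\deg\det C$.

\subsection{Kalman filter of an HMC}
\label{sec:kalman}

Consider an HMC with density $\Psi$ and $\beta>0$. Its Riccati equation has a solution $P\geq0$ such that, with
\begin{equation}
\Lambda=bPb^\top+\beta,\qquad L=aPb^\top\Lambda^{-1},\qquad \tilde a=a-Lb,
\label{eq:kalman}
\end{equation}
the matrix $\tilde a$ is stable. The whitening filter
\begin{equation}
G(z)=\Lambda^{-1/2}\left[I-zb(I-z\tilde a)^{-1}L\right]
\label{eq:G}
\end{equation}
is minimum phase, and $\Psi^{-1}=G^*G$ on $\bT$.

\subsection{Divergence in terms of spectral factors}

For a $p\times k$ power series $T=\sum_{j\geq0}T_jz^j$ put $\|T\|^2=\sum_j\tr(T_j^*T_j)$. We write $T\in H^2$ if this is finite, and in that case
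\begin{equation}
|T(z)|\leq\|T\|(1-|z|^2)^{-1/2},\qquad z\in\bD.
\label{eq:growth}
\end{equation}
For $T$ with real coefficients let
\begin{equation}
\cE(T)=\|T\|^2-\log\det(T_0^\top T_0)-k,
\end{equation}
which is $+\infty$ unless $T_0$ has rank $k$. If $\Phi=WW^*$ and $\Psi^{-1}=G^*G$ with $W,G$ minimum phase, Jensen's formula gives
\begin{equation}
2D(\Phi\|\Psi)=\cE(GW).
\label{eq:DE}
\end{equation}

\begin{lemma}
\label{lem:compact}
(a) Deleting columns of $T$ does not increase $\cE(T)$.

(b) A sequence along which $\cE$ is bounded has a subsequence converging locally uniformly in $\bD$, and $\cE$ is lower semicontinuous for this convergence.

(c) Let $G^{(l)}\to G$ coefficientwise, where the columns of $G$ are real series, linearly independent over $\bR$. If $\beta_l\geq0$ and $\|G^{(l)}\beta_l^{1/2}\|^2\leq p$, then $(\beta_l)$ is bounded.
\end{lemma}

\begin{IEEEproof}
The arithmetic-geometric mean inequality gives $\cE(T)\geq k(t-\log t-1)\geq0$, where $t=\|T\|^2/k$. Fischer's determinant inequality gives $\cE([T',T''])\geq\cE(T')+\cE(T'')$, whence (a). A bound on $\cE$ is a bound on the norm, so (b) follows from \eqref{eq:growth}, Montel's theorem and Fatou's lemma. For (c), choose $N$ such that $\sum_{j\leq N}G_j^\top G_j>0$. The same sums for $G^{(l)}$ are uniformly positive definite for large $l$, which bounds $\tr\beta_l$.
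\end{IEEEproof}

\section{Expressivity gap between HMC and RNN}
\label{sec:main}

Our main result is the following.

\begin{theorem}
\label{th:main}
For all $n,p\geq1$ and $m\geq0$,
\[
\Gamma(n,m,p)=
\begin{cases}
0 & \text{if } m\geq n+\min(n,p),\\
\frac12\log2 & \text{if } m=n+p-1,\ p\leq n, \text{ and either $p=1$ or $n$ is odd},\\
\frac12\log3 & \text{if } m=n+p-1,\ 2\leq p\leq n, \text{ and $n$ is even},\\
+\infty & \text{in all other cases.}
\end{cases}
\]
\end{theorem}

We first construct HMC, next describe the constraints that every HMC obeys, and then combine the two.

\subsection{Construction of HMC}

\subsubsection{Exact realization}
The following proposition is a form of the classical state augmentation \cite{Akaike,LPavon}.

\begin{proposition}
\label{prop:exact}
Let $\Phi$ have an innovation form of dimension $n$. Then (a) $\Phi\in\cH_{n+\min(n,p)}$, and (b) $\Phi\in\cH_{n+p-1}$ if $A$ is singular.
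\end{proposition}

\begin{IEEEproof}
We may assume that $\Sigma=I$. (a) Let $\Pi$ be the orthogonal projector onto the row space of $K$, so that $K\Pi=K$. Take $(h_t,\Pi e_t)$ as the state. It has dimension $n+\operatorname{rank}K$ and a stable transition matrix. It is driven by the noise $(\Pi e_{t+1})$, which is independent of the observation noise $((I-\Pi)e_t)$.

(b) The vector $(h_{t+1},x_t)$ is a Markov chain with stable transition matrix $\left[\begin{smallmatrix}F&0\\H&0\end{smallmatrix}\right]$, and $x_t$ is a linear function of it. The chain evolves in the range of $\left[\begin{smallmatrix}F&K\\H&I\end{smallmatrix}\right]$, which has dimension $p+\operatorname{rank}A$.
\end{IEEEproof}

\subsubsection{Saving one state}
In view of (b), we keep $F$ and $H$ and change the gain $K$ so that $A$ becomes singular. The cost of this change is bounded independently of the dimensions (the proof is in Appendix \ref{app:upper}).

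\begin{proposition}
\label{prop:upper}
Let $\Phi$ have an observable innovation form of dimension $n$, and let $\lambda$ be any eigenvalue of $A$. There exists $\Psi\in\cH_{n+p-1}$ such that
\[
D(\Phi\|\Psi)\leq
\begin{cases}
\frac12\log(1+|\lambda|^2) & \text{if $\lambda$ is real or $p=1$},\\
\frac12\log(1+2|\lambda|^2) & \text{otherwise.}
\end{cases}
\]
\end{proposition}

\subsection{Constraints induced by the HMC structure}

The processes which are hardest to approximate will have a whitening filter close to a fraction $C^{-1}Q$, completed by rows which are almost zero. Let $n=k\nu$ with $k\leq p$. Let $C$ and $Q=[Q',Q'']$ be real polynomial matrices of degree at most $\nu$, where $C$ and $Q'$ are $k\times k$ and $Q$ is $k\times p$. We call $(C,Q)$ a \emph{test pair} if:
\begin{itemize}
\item[(i)] $C_0=I$, the polynomials $\det C$ and $\det Q'$ have degree $n$ and all their zeros on $\bT$, and the zeros of $\det Q'$ are simple;
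\item[(ii)] whenever $Q'(\lambda)w=0$ with $w\in\bC^k$, the function $C^{-1}Q'w$ is analytic and vanishes at $\lambda$;
\item[(iii)] the columns of $Q$ are linearly independent over $\bR$.
\end{itemize}
Condition (ii) is automatic if $\det C$ and $\det Q'$ have no common zero.

The next result says that the limiting error filter $T$ of any sequence of good HMC satisfies a polynomial relation (the proof is in Appendix \ref{app:limit}).

\begin{proposition}
\label{prop:limit}
Let $(C,Q)$ be a test pair, let $m\leq n+p-1$, and suppose that $\Gamma=\Gamma(n,m,p)$ is finite. Then $m\geq n+p-k$. Moreover there exist a real $p\times k$ function $T\in H^2$, a $p\times p$ matrix $\beta\geq0$, a unit vector $y\in\bR^p$ and a real $k\times1$ polynomial $d$ of degree at most $\nu$ such that
\begin{align}
&\cE(T)\leq2\Gamma, && \|TC^{-1}Q\beta^{1/2}\|^2\leq p,
\label{eq:bounds}\\
&TC^{-1}d=y \ \text{ on }\bD, && d_\nu=Q_\nu\beta Q_0^\top T_0^\top y.
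\label{eq:relation}
\end{align}
\end{proposition}

Such a relation keeps $\cE(T)$ away from zero. Put $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The following inequalities are proved in Appendix \ref{app:extremal}.

\begin{proposition}
\label{prop:extremal}
Let $T\in H^2$ be real and $p\times k$, with $T_0$ of rank $k$. Suppose that $TC^{-1}d=y$, where $y$ is a unit vector and $d$ is a real polynomial column of degree at most $\nu$.

(a) If $k=1$, $C=1-z^\nu$ and $d_0d_\nu\geq0$, then $\cE(T)\geq\log2$.

(b) Let $k=2$ and $C=(I-zJ)^\nu$. If $d_\nu=0$, or if $\nu=1$ and $d_1=J\beta T_0^\top y$ for some $2\times2$ matrix $\beta\geq0$, then $\cE(T)\geq\log3$.
\end{proposition}

\subsection{Proof of Theorem \ref{th:main}}

\subsubsection{Upper bounds}
Proposition \ref{prop:exact}(a) gives the value $0$. Let $m=n+p-1$ and $\Phi\in\cG_n$. If $\Phi$ has an innovation form of dimension less than $n$, then $\Phi\in\cH_m$ by the same proposition. Otherwise Proposition \ref{prop:upper} applies. It gives $\Gamma\leq\frac12\log3$ in all cases, and $\Gamma\leq\frac12\log2$ if $p=1$. The latter bound also holds for odd $n$, because $A$ then has a real eigenvalue.

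\subsubsection{Infinite values}
For $p\leq n+1$ take $k=1$, $\nu=n$ and the test pair
\begin{equation}
C=1-z^n,\qquad Q=[\,1+z^n,\ z,\ \dots,\ z^{p-1}\,].
\label{eq:pair1}
\end{equation}
By Proposition \ref{prop:limit}, $\Gamma=+\infty$ if $m\leq n+p-2$. For $p=n+1$ this covers all $m\leq2n-1$, and Remark \ref{rem:basic} extends this to all $p>n$. These are all the infinite cases of the theorem. From now on $p\leq n$ and $m=n+p-1$, so that $\Gamma$ is finite.

\subsubsection{The lower bound $\frac12\log2$}
In \eqref{eq:pair1} we now have $Q_0=Q_n=[1,0,\dots,0]$. By \eqref{eq:relation}, $y=T_0d_0$ and $d_n=\beta_{11}|T_0|^2d_0$. Proposition \ref{prop:extremal}(a) gives $2\Gamma\geq\log2$.

\subsubsection{The lower bound $\frac12\log3$}
Let $n=2\nu$ and $p\geq2$. Take $k=2$ and $C=(I-zJ)^\nu$, so that $\det C=(1+z^2)^\nu$.

If $\nu=1$, then $p=2$ and we take $Q=I+zJ$. If $Q(\lambda)w=0$ then $C^{-1}Qw=\frac{\lambda-z}{\lambda+z}w$, so this is a test pair. Here \eqref{eq:relation} reads $d_1=J\beta T_0^\top y$, and Proposition \ref{prop:extremal}(b) gives $2\Gamma\geq\log3$.

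If $\nu\geq2$, we use a family $Q^\varepsilon=[Q',Q'']$ with
\[
Q'=\begin{bmatrix}1+\varepsilon z^\nu & z\\ (\varepsilon-\varepsilon^2+\varepsilon^3)z^{\nu-1} & \varepsilon^2+\varepsilon z^\nu\end{bmatrix},
\qquad \det Q'=\varepsilon^2(1+z^\nu+z^{2\nu}).
\]
Let $\mathbf e_1,\mathbf e_2$ be the canonical basis of $\bR^2$. At $\varepsilon=0$ the columns of $Q'$ are $\mathbf e_1$ and $z\mathbf e_1$. As columns of $Q''$ we take $p-2$ of the $n-2$ other monomials $z^j\mathbf e_i$ with $0\leq j<\nu$. Then (iii) holds at $\varepsilon=0$, and hence for small $\varepsilon$. For $\varepsilon>0$ the zeros of $\det Q'$ are simple, lie on $\bT$ and differ from $\pm i$. So $(C,Q^\varepsilon)$ is a test pair for small $\varepsilon>0$.

Let $T^\varepsilon,\beta^\varepsilon,y^\varepsilon,d^\varepsilon$ be given by Proposition \ref{prop:limit}. By Lemma \ref{lem:compact}(b), along a sequence $\varepsilon\to0$ we have $T^\varepsilon\to T$ and $y^\varepsilon\to y$, with $\cE(T)\leq2\Gamma$. As power series,
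\[
d^\varepsilon=C\left((T_0^\varepsilon)^\top T^\varepsilon\right)^{-1}(T_0^\varepsilon)^\top y^\varepsilon .
\]
Since $T_0$ has rank two, $d^\varepsilon$ converges to a polynomial $d$ with $TC^{-1}d=y$. For the same reason the columns of $TC^{-1}Q^0$ are independent, so $\beta^\varepsilon$ is bounded by \eqref{eq:bounds} and Lemma \ref{lem:compact}(c). Now $Q^\varepsilon_\nu=[\varepsilon I,0]$, so \eqref{eq:relation} yields $d_\nu=0$. Proposition \ref{prop:extremal}(b) gives $2\Gamma\geq\log3$, and the theorem is proved. \hfill$\blacksquare$

\begin{remark}
Let $p=1$, and let $W,\hat W$ be the factors \eqref{eq:innov} of $\Phi,\Psi$. On data from $\Phi$, the mean square error of the one-step predictor of $\Psi$ is $\|W/\hat W\|^2$ times the optimal one. By \eqref{eq:DE}, $\min_{t>0}D(\Phi\|t\Psi)=\frac12\log\|W/\hat W\|^2$. So for every $n$, the supremum over $\cG_n$ of the error ratio of the best HMC of dimension $n$ is exactly $2$.
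\end{remark}

\begin{remark}
Vector observations behave differently: $\Gamma(n,n,p)=+\infty$ for all $n\geq1$ and $p\geq2$. The theorem also shows that $n+\min(n,p)$ is the smallest $m$ such that $\cG_n\subset\cH_m$.
\end{remark}

\subsection{Two worked examples}

\subsubsection{Unidimensional case}
Let $n=m=p=1$, $\Sigma=1$ and $W=(1-Az)/(1-Fz)$. Proposition \ref{prop:upper} returns the first order autoregression with coefficient $F$ and noise variance $1+A^2$, whose divergence is $\frac12\log(1+A^2)$. The lower bound comes from the processes with $A=-F\uparrow1$. In the cartography of \cite{DPS}, whose coordinates are $F$ and the lag one covariance, they approach the lower left corner of the parallelogram. This corner is in the closure of the HMC region. A process can thus be close to that region and still cost almost half a bit per observation.

\subsubsection{Bidimensional case}
Let $n=p=2$, $m=3$, $H=\Sigma=I$ and $A=\rho J$ with $0<\rho<1$. There is no real eigenvalue to move to the origin. The construction replaces $A$ by $\left[\begin{smallmatrix}0&-\rho/2\\0&0\end{smallmatrix}\right]$, and the prediction error has covariance $\operatorname{diag}(1+\rho^2/4+\rho^4/4,\ 1+\rho^2)$. Its determinant tends to $3$ as $\rho\uparrow1$.

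\section{Conclusion}

We determined, for all dimensions, the largest divergence rate between a linear Gaussian RNN and its best HMC approximation. With $n+\min(n,p)$ states an HMC loses nothing. At most one of these states can be saved at a bounded cost, and only if $p\leq n$. The cost is then half a bit per observation, or $\frac12\log_23\approx0.79$ bit when $p\geq2$ and $n$ is even. The parity of $n$ matters because it decides whether the recurrence matrix must have a real eigenvalue.

\appendices

\section{Proof of Proposition \ref{prop:upper}}
\label{app:upper}

Assume that $\Sigma=I$. Let $\Delta$ be an $n\times p$ matrix such that $\hat A=A-\Delta H$ is stable and singular, and put $\hat W=I+zH(I-zF)^{-1}(K+\Delta)$. From $\hat WH=H(I-zF)^{-1}(I-z\hat A)$ we get
\begin{equation}
T:=\hat W^{-1}W=I-zH(I-z\hat A)^{-1}\Delta .
\label{eq:T}
\end{equation}
Put
\[
S=\int TT^*=I+\sum_{j\geq0}(H\hat A^j\Delta)(H\hat A^j\Delta)^\top .
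\]
The density $\Psi=\hat WS\hat W^*$ is in $\cH_{n+p-1}$ by Proposition \ref{prop:exact}(b), and \eqref{eq:DE} gives $2D(\Phi\|\Psi)=\cE(S^{-1/2}T)=\log\det S$.

We will take $\Delta$ with range in an $A$-invariant subspace $V$. Then $\hat A$ preserves $V$ and induces the same map as $A$ on the quotient. So it suffices that $\hat A|_V$ be stable and singular, and $S$ can be computed on $V$. By observability, $H|_V\neq0$.

\subsection{Real eigenvalue}
Let $Av=\lambda v$ with $|Hv|=1$, and take $\Delta=\lambda v(Hv)^\top$. Then $\hat Av=0$ and $S=I+\lambda^2(Hv)(Hv)^\top$, so $\det S=1+\lambda^2$.

\subsection{Nonreal eigenvalue}
Let $V$ be a real invariant plane for $\lambda,\bar\lambda$, and write $A|_V=|\lambda|A_1$. Then $\det A_1=1$ and $|\tr A_1|<2$. Suppose that $\Delta_1$ makes $\hat A_1=A_1-\Delta_1H|_V$ stable and singular, with associated matrix $S_1$. The choice $\Delta=|\lambda|\Delta_1$ gives $S-I\leq|\lambda|^2(S_1-I)$. Expanding the determinant in the eigenvalues of $S_1-I\geq0$, we get
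\[
\det S\leq1+|\lambda|^2(\det S_1-1).
\]
It remains to achieve $\det S_1\leq2$ when $H|_V$ has rank one, which is always the case for $p=1$, and $\det S_1\leq3$ when it has rank two.

\subsubsection{Rank one}
We use one backward step of the Levinson recursion. Write $H|_V=yh^\top$ with $|y|=1$, and $\tr A_1=2\mu$. The pair $(h^\top,A_1)$ is observable, so there is $\delta$ such that $\hat A_1=A_1-\delta h^\top$ has eigenvalues $0$ and $\mu$. Take $\Delta_1=\delta y^\top$. The filter \eqref{eq:T} is the identity on $y^\perp$, and it multiplies $y$ by
\[
\frac{\det(I-zA_1)}{\det(I-z\hat A_1)}=\frac{1-2\mu z+z^2}{1-\mu z}=1+z\,\frac{z-\mu}{1-\mu z}.
\]
The last fraction has modulus one on $\bT$, so $\det S_1=2$.

\subsubsection{Rank two}
Choose coordinates on $V$ in which $H|_V$ is an isometry and $A_1A_1^\top=\operatorname{diag}(w,1/w)$ with $w\geq1$. For some angle $\varphi$, and with $\gamma$ to be chosen, write
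\[
A_1=\begin{bmatrix}\sqrt w\cos\varphi&-\sqrt w\sin\varphi\\ \sin\varphi/\sqrt w&\cos\varphi/\sqrt w\end{bmatrix},
\qquad
\hat A_1=\begin{bmatrix}\mu&\gamma\sqrt w\\0&0\end{bmatrix},
\qquad \mu=\tfrac12\sqrt w\cos\varphi .
\]
Since $|\tr A_1|<2$, we have $|\mu|<w/(1+w)$, so $\hat A_1$ is stable. Take $\Delta_1=(A_1-\hat A_1)(H|_V)^\top$, and let $\delta_1,\delta_2$ be the rows of $A_1-\hat A_1$. The matrix $S_1$ is the identity on $(HV)^\perp$. On $HV$ its diagonal entries are
\[
s_1=1+|\delta_1|^2+\frac{|\mu\delta_1+\gamma\sqrt w\,\delta_2|^2}{1-\mu^2},
\qquad s_2=1+\frac1w .
\]
By Hadamard's inequality it suffices to obtain $s_1\leq3w/(1+w)$.

Put $M=1+w-4\mu^2=1+w\sin^2\varphi\geq1$. Expanding the squares gives
\[
(1-\mu^2)s_1=M(1+\gamma^2)+2\gamma(w-\mu^2)\sin\varphi .
\]
Choose $\gamma=-(w-\mu^2)\sin\varphi/M$. Since $(w-\mu^2)^2\sin^2\varphi\geq(M-1)(w-2\mu^2)$ and $w-2\mu^2=M-(1-2\mu^2)$, we obtain
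\[
s_1\leq2-\kappa,\qquad \kappa=\frac{1-2\mu^2}{(1-\mu^2)M}.
\]
We must therefore check that $\kappa\geq(2-w)/(1+w)$.

If $w\leq2$, this follows from
\[
\frac{1-2\mu^2}{M}=\frac12-\frac{w-1}{2M}\geq\frac{2-w}{2}\geq\frac{2-w}{1+w}\geq0 .
\]
If $w>2$, it is clear for $\mu^2\leq\frac12$. For $\mu^2>\frac12$, $\kappa$ decreases with $\mu^2$, so it suffices to consider $\mu=w/(1+w)$. After clearing positive denominators, the inequality then reads
\[
(w-2)(2w+1)\left[(1+w)^3-4w^2\right]-(w^2-2w-1)(1+w)^3\geq0 .
\]
The left side equals $w^3[(w-3)^2+2]+(3w^2-4w-1)$, which is positive for $w>2$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop:limit}}
\label{app:limit}

\subsection{A rank condition which passes to the limit}
Let $\sigma f=(f-f(0))/z$ be the backward shift. Given a real $p\times p$ power series $G$ and a matrix $\beta$, let $\cY$ be the real span of the columns of the series $\sigma^jG$, $j\geq1$. Define a linear map on $\bR^p\times\cY$ by
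\begin{equation}
\mathcal L(v,g)=\left(G_0^\top f(0)-v,\ \sigma f\right),\qquad f=G\beta v+g .
\label{eq:L}
\end{equation}
We claim that $\operatorname{rank}\mathcal L\leq m$ when $G$ is the filter \eqref{eq:G} of an HMC of dimension $m$ with observation noise covariance $\beta>0$.

Put $O(z)=-\Lambda^{-1/2}b(I-z\tilde a)^{-1}$. From \eqref{eq:kalman} we have $L\beta=\tilde aPb^\top$, and therefore
\[
\sigma^jG=O\tilde a^{j-1}L,\qquad G\beta=OPb^\top+\Lambda^{1/2}.
\]
So in \eqref{eq:L}, $f=O\xi+\Lambda^{1/2}v$ for some $\xi\in\bR^m$. As $G_0=\Lambda^{-1/2}$, we get $\mathcal L(v,g)=(G_0^\top O(0)\xi,\ \sigma O\xi)$, which proves the claim.

Apply $\mathcal L$ to a basis of $\bR^p$ and to the columns of the $\sigma^jG$. The Taylor coefficients of the results form an infinite matrix of the same rank as $\mathcal L$. Each entry is a polynomial in the entries of $\beta$ and of finitely many $G_j$. The bound $\operatorname{rank}\mathcal L\leq m$ is the vanishing of minors of this matrix, so it is preserved under coefficientwise limits of $(G,\beta)$.

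\subsection{The limiting filter}
For $0<\rho<1$ put
\[
V_\rho(z)=\begin{bmatrix}(C^{-1}Q')(\rho z)&(C^{-1}Q'')(\rho z)\\0&(1-\rho)I_{p-k}\end{bmatrix}.
\]
By (i), $V_\rho$ is minimum phase. Also $C_\nu$ is invertible, so $C^{-1}Q$ is finite at infinity and $V_\rho$ has degree at most $n$. Hence $\Phi_\rho=(V_\rho^*V_\rho)^{-1}\in\cG_n$.

By Remark \ref{rem:basic}, there is an HMC of dimension $m$, with $\beta_\rho>0$ and density $\Psi_\rho$, such that $D(\Phi_\rho\|\Psi_\rho)\leq\Gamma+1-\rho$. Let $G^\rho$ be its whitening filter. Write $G^\rho V_\rho^{-1}=[T^\rho,U^\rho]$, where $T^\rho$ has $k$ columns. By \eqref{eq:DE} and Lemma \ref{lem:compact}(a,b), both blocks converge along a sequence $\rho\uparrow1$, and the limit $T$ of $T^\rho$ satisfies $\cE(T)\leq2\Gamma$. Thus, locally uniformly in $\bD$,
\[
G^\rho(z)=T^\rho(z)(C^{-1}Q)(\rho z)+(1-\rho)[0,U^\rho(z)]\ \longrightarrow\ G(z):=(TC^{-1}Q)(z).
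\]
Since $T_0$ has rank $k$, (iii) shows that the columns of $G$ are independent. On $\bT$ we have $\beta_\rho\leq\Psi_\rho$, which gives $\|G^\rho\beta_\rho^{1/2}\|^2\leq p$. By Lemma \ref{lem:compact}(c) we may assume that $\beta_\rho\to\beta\geq0$. Fatou's lemma completes the proof of \eqref{eq:bounds}.

From now on $\mathcal L$ and $\cY$ refer to this limit $(G,\beta)$. We have $\operatorname{rank}\mathcal L\leq m$. If $\mathcal L(0,g)=0$ then $g$ is constant, so $\cY$ has finite dimension. Its complexification $\cY_\bC$ is therefore closed under coefficientwise limits.

\subsection{A subspace of $\cY$ of dimension $n$}
Let $q$ be a real $k\times1$ polynomial of degree less than $\nu$. We show that $TC^{-1}q\in\cY$. By (i), $Q'^{-1}q$ vanishes at infinity and has only simple poles, so
\[
Q'^{-1}q=\sum_\lambda\frac{w_\lambda}{z-\lambda},
\]
where $\lambda\in\bT$ runs over the zeros of $\det Q'$. As $q$ has no pole, $Q'(\lambda)w_\lambda=0$.

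Let $G'=TC^{-1}Q'$ be the first $k$ columns of $G$. For $0<r<1$,
\[
\frac{G'(z)-G'(r\lambda)}{z-r\lambda}\,w_\lambda=\sum_{j\geq1}(r\lambda)^{j-1}\sigma^jG'w_\lambda\in\cY_\bC .
\]
By (ii) and \eqref{eq:growth}, $|G'(r\lambda)w_\lambda|$ is at most a constant times $(1-r)^{1/2}$. Letting $r\uparrow1$ gives $G'w_\lambda/(z-\lambda)\in\cY_\bC$. The sum of these functions over $\lambda$ is $TC^{-1}q$. It is real, so it lies in $\cY$.

\subsection{Counting dimensions}
The pairs $(v,q)$ form a space of dimension $p+n$. So the kernel of $(v,q)\mapsto\mathcal L(v,TC^{-1}q)$ has dimension at least $n+p-m\geq1$. For $(v,q)$ in this kernel put $d=Q\beta v+q$. By \eqref{eq:L}, $TC^{-1}d$ is a constant vector $y$, and
\[
v=G_0^\top y=Q_0^\top T_0^\top y .
\]
If $y=0$, then $v=0$ and $TC^{-1}q=0$, so $q=0$. The map $(v,q)\mapsto y=T_0d_0$ thus embeds the kernel in the range of $T_0$. This proves $n+p-m\leq k$. A nonzero element of the kernel, scaled so that $|y|=1$, gives \eqref{eq:relation}. \hfill$\blacksquare$

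\section{Proof of Proposition \ref{prop:extremal}}
\label{app:extremal}

\subsection{Part (a)}
The relation shows that $d$ has no zero in $\bD$ and that $T=T_0t$, where $t=d_0C/d\in H^2$ and $t(0)=1$. The function $\theta(z)=z^\nu d(1/z)/d(z)$ is a finite Blaschke product, with $\theta(0)=d_\nu/d_0\geq0$. Hence $\|1-\theta\|^2=2-2\theta(0)\leq2$.

Since $z^{-\nu}C(z)=-C(1/z)$, we have $t\,\overline{\theta}=-\overline{t}$ on $\bT$. It follows that $\int t\,\overline{(1-\theta)}=2$, and the Cauchy--Schwarz inequality gives $\|t\|^2\geq2$. Therefore
\[
\cE(T)\geq2|T_0|^2-\log|T_0|^2-1\geq\log2 .
\]

\subsection{Part (b)}
Put $\ell=\det(T_0^\top T_0)^{1/2}$. It suffices to prove that
\begin{equation}
\|T\|^2\geq2\sqrt3\,\ell,
\label{eq:goal}
\end{equation}
because $2\sqrt3\,\ell-2\log\ell-2\geq\log3$ for all $\ell>0$.

\subsubsection{Normalization}
Let $\mathbf f=C^{-1}d$, so that $T\mathbf f=y$ and $\mathbf f(\infty)=(-J)^{-\nu}d_\nu$. The hypothesis implies that either $\mathbf f(\infty)=0$, or $\nu=1$ and $y^\top T_0\mathbf f(\infty)\leq0$.

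We may multiply $T$ and $y$ on the left by an orthogonal matrix. We may also replace $(T,d)$ by $(TR,R^{-1}d)$, where $R$ is a positive multiple of a rotation and so commutes with $C$. These operations affect neither \eqref{eq:goal} nor the above alternative. We can therefore assume that $\mathbf f(0)=(1,0)^\top$ and that $y$ is the first basis vector. We can further assume that the only nonzero rows of $T_0$ are the first two, equal to $(1,-\tau)$ and $(0,-\ell)$ for some $\tau\in\bR$.

In what follows, $\re$, $\im$ and the bar act on the \emph{coefficients} of a power series. Put
\[
f=\mathbf f^{(1)}+i\,\mathbf f^{(2)},\qquad u=T^{(11)}-iT^{(12)},\qquad u'=(T^{(21)}-iT^{(22)})/\ell,
\]
where superscripts denote entries. Then
\begin{equation}
\re(uf)=1,\qquad \re(u'f)=0,\qquad u(0)=1+i\tau,\qquad u'(0)=i .
\label{eq:rows}
\end{equation}
Since $J$ acts as multiplication by $i$, there are $\zeta_1,\dots,\zeta_\nu\in\bC$ such that
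\[
f(z)=\prod_{j=1}^\nu\frac{1-i\zeta_jz}{1-iz}.
\]
After reordering the $\zeta_j$, the alternative becomes
\begin{equation}
\zeta_1=0,\qquad\text{or}\qquad \nu=1\ \text{ and }\ \re\left((1+i\tau)\zeta_1\right)\leq0 .
\label{eq:alt}
\end{equation}
We have $\|T\|^2\geq\|u\|^2+\ell^2\|u'\|^2\geq2\ell\|u\|\|u'\|$. So it remains to prove that $\|u\|^2\|u'\|^2\geq3$.

\subsubsection{Reduction to $|\zeta_j|\leq1$}
Suppose that $|\zeta_j|>1$, so that $f$ vanishes at $z_0=1/(i\zeta_j)\in\bD$. Evaluating $uf+\bar u\bar f=2$ at $z_0$ shows that $\bar f(z_0)\neq0$. The identity $u'f+\bar u'\bar f=0$ then gives $\bar u'(z_0)=0$, that is, $u'(\bar z_0)=0$.

Let $B=(1-z/z_0)/(1-\bar z_0z)$. We have $B(0)=1$, and both $B$ and $\bar B$ have constant modulus $1/|z_0|$ on $\bT$. Replace $(f,u,u')$ by $(f/B,\ uB,\ u'/\bar B)$. The new $u,u'$ are in $H^2$, the relations \eqref{eq:rows} still hold because $B\bar B$ is real, and $\|u\|\|u'\|$ is unchanged. The number $\zeta_j$ is replaced by $\zeta_j/|\zeta_j|^2$, so \eqref{eq:alt} is preserved. Repeating this, we may assume that all $|\zeta_j|\leq1$.

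\subsubsection{The first two Taylor coefficients}
We have $\log f=(\xi+is)z+(-Z+iY)z^2+\cdots$, where
\[
s=\sum_j(1-\re\zeta_j),\quad \xi=\sum_j\im\zeta_j,\quad
Z=\frac12\sum_j\left(1-\re(\zeta_j^2)\right),\quad Y=\frac12\sum_j\im(\zeta_j^2).
\]
Put $U=(s^2+\xi^2)/2+Z$ and $S=1+s^2$. With $\psi=\im\log f=sz+Yz^2+\cdots$, the relations \eqref{eq:rows} read
\[
(\re u)\cos\psi-(\im u)\sin\psi=e^{-\re\log f},\qquad
(\re u')\cos\psi-(\im u')\sin\psi=0 .
\]
Comparing Taylor coefficients gives
\[
\re u_2-s\im u_1=U+\tau Y,\qquad \re u'_1=s,\qquad \re u'_2-s\im u'_1=Y .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\|u\|^2\geq1+\tau^2+\frac{(U+\tau Y)^2}{S},\qquad \|u'\|^2\geq S+\frac{Y^2}{S}.
\label{eq:norms}
\end{equation}

\subsubsection{The case $s\geq1$, $U\geq1$}
Minimizing over $\tau$ in \eqref{eq:norms} gives $\|u\|^2\geq1+U^2/(S+Y^2)$. With $r=Y^2/S$ we obtain
\[
\|u\|^2\|u'\|^2\geq S+r+\frac1{1+r}\geq S+1\geq3 .
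\]
This covers the case $\zeta_1=0$. Indeed all terms of $s$ and $Z$ are nonnegative, so $s\geq1$ and $Z\geq\frac12$.

For $\nu=1$ write $\zeta_1=\eta+i\xi$. Then $s=1-\eta$, $Y=\eta\xi$ and $U=1-\eta+\xi^2$. So the case $\eta\leq0$ is covered as well.

\subsubsection{The case $\nu=1$, $\eta>0$}
Here \eqref{eq:alt} says that $\tau\xi\geq\eta$. Put $q=1-\eta+\eta^2$. Then $U+\tau Y\geq q+\xi^2$ and $2q\geq S=2-2\eta+\eta^2$. By \eqref{eq:norms},
\begin{align*}
\|u\|^2\|u'\|^2&\geq S(1+\tau^2)+(q+\xi^2)^2\geq S+q^2+S(\tau^2+\xi^2)\\
&\geq S+q^2+2S\eta=3+\eta^4 .
\end{align*}
This proves \eqref{eq:goal} in all cases. \hfill$\blacksquare$

\end{document}
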